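# The exact order of the exponent in the gap between deterministic and high-success enhanced quantum automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a regular language with a deterministic finite automaton (DFA) of size $O(n)$. Nayak showed that a one-way quantum finite automaton for it may need $2^{\Omega(n)}$ states, even in the *enhanced* model, which allows intermediate orthogonal measurements. We raise this bound to $2^{\Omega(n^2)}$, for every constant success probability above $1/2$. Our languages are binary and infinite, and enhanced automata recognize them with arbitrarily small error.

We then prove that the quadratic exponent is optimal among all languages that enhanced automata recognize with probability above $2/3$. For each such language, any constant error is achievable with $2^{O(n^2)}$ states. We also give finite languages with DFA of size $O(n)$ that need $(2p-1)^2\,2^{n-1}$ states at success probability $p$.

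## 1 Introduction

The one-way quantum finite automata (QFA) of Kondacs and Watrous [7] evolve reversibly until they halt, and this can make them much larger than DFA. Ambainis, Nayak, Ta-Shma and Vazirani [3] proved a lower bound of $2^{\Omega(n/\log n)}$ for the language $\{w0 : w\in\{0,1\}^*,\ |w|\le n\}$, which has a DFA of size $O(n)$. Nayak [10] improved the bound to
$$2^{(1-H(p))n-\log n-O(1)},$$
where $p$ is the success probability and $H$ is the binary entropy function. He also extended it to *enhanced* QFA, which may make orthogonal measurements while reading each symbol. To our knowledge, $2^{\Omega(n)}$ versus $O(n)$ has remained the largest separation for this model; see the survey [4, Section 4.2].

A larger separation has to avoid an obstacle. Ambainis and Freivalds [2] showed how to turn a DFA into a reversible automaton, at exponential cost, if its language is finite or is recognized by an ordinary QFA with probability above $7/9$. Measurements, however, make more languages recognizable with high probability [1], and that construction does not apply to them.

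In this paper we show that these languages can be far more expensive. Nayak's proof follows the entropy of the automaton through $n$ steps and gains $1-H(p)$ at each step. Ours also has $n$ steps, but gains about $(1-H(p))n$ at each. The main new idea is to apply the *adjoints* of the automaton's operations, which amounts to reading letters backwards. The resulting states need not occur on any input. Nevertheless, the cycles of the DFA force them to form a random access code for $n$ bits, and force the automaton to pay for the entropy of this code.

We next show that no larger gap occurs for languages recognizable with probability above $2/3$. We extract a combinatorial structure from any such automaton, and use it to build a new one with small error and $2^{O(n^2)}$ states.

Finally, we return to finite languages, where ordinary QFA suffice for recognition. There we give a lower bound whose exponent does not deteriorate as $p$ approaches $1/2$.

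## 2 Summary of results

An automaton *recognizes* a language with probability $p$ if it gives the right answer on every word with probability at least $p$. Its *size* is its number of basis states. Section 3.2 describes the model. Logarithms are to base 2.

Our main result is the following.

**Theorem 2.1.** *For every $n\ge1$ there is a language $K_n\subseteq\{0,1\}^*$ such that:*

1. *$K_n$ is recognized by a DFA with $30n+5$ states;*
2. *for every fixed $\eta\in(0,1/2)$, $K_n$ is recognized with probability $1-\eta$ by an enhanced QFA with $2^{O(n^2)}$ states;*
3. *every enhanced QFA recognizing $K_n$ with probability $p>1/2$ has at least*
$$2^{(1-H(p))n^2-2n}-1$$
*states.*

Part 2 uses intermediate measurements, so the separation concerns enhanced QFA. The next theorem shows that it is the largest possible at high success probability.

**Theorem 2.2.** *Let $L$ be a language with an $N$-state DFA, over any finite alphabet. Suppose that some enhanced QFA recognizes $L$ with a probability $p>2/3$. Then for every $\eta\in(0,1/2)$, an enhanced QFA with at most*
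$$3\left(4N^2\,2^N/\eta\right)^N$$
*states recognizes $L$ with probability $1-\eta$.*

Thus, for each fixed $p\in(2/3,1)$, the worst-case cost of converting an $N$-state DFA into an enhanced QFA with success probability $p$, when this is possible, is $2^{\Theta(N^2)}$.

Some threshold is needed in Theorem 2.2. Mercer [9] found languages that enhanced QFA recognize with probability above $1/2$ but not above $2/3$. We do not determine the worst-case size for $p\le 2/3$.

For finite languages we prove the following.

**Theorem 2.3.** *Let*
$$R_n=\Big\{w\sigma : w\in\{0,1\}^n,\ \sigma=\sum_{i<n}w_iw_{i+1}\bmod 2\Big\}.$$
*Then $R_n$ has a DFA of size $O(n)$ and an error-free ordinary QFA of size $O(2^n)$. Every ordinary or enhanced QFA recognizing it with probability $p>1/2$ has at least $(2p-1)^2\,2^{n-1}$ states.*

## 3 Preliminaries

Section 3.1 collects the facts about entropy and contractions that we need. Section 3.2 expresses the behaviour of an automaton in these terms. Throughout, $\delta=2p-1$.

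### 3.1 Entropy and contractions

We work in the real space of Hermitian $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{Tr}XY$ and associated norm $\|X\|$. The operator and trace norms are $\|X\|_\infty$ and $\|X\|_1$. Adjoints of linear maps refer to this inner product.

A *partial state* is a positive semidefinite matrix of trace at most 1. A linear map $\Phi$ is *substochastic* if it preserves positive semidefiniteness and satisfies both $\Phi(I)\le I$ and $\Phi^\dagger(I)\le I$. Such maps send partial states to partial states. They are closed under composition, adjoints, convex combinations and limits.

Since an automaton may halt early, we use the potential
$$F(X)=\operatorname{Tr}X\log(I+dX)$$
in place of the von Neumann entropy $S$. For partial states, $0\le F(X)\le\log(1+d)$.

**Fact 3.1.** *If $\Phi$ is substochastic, then $\|\Phi X\|_\infty\le\|X\|_\infty$ and $\|\Phi X\|\le\|X\|$. If $X$ is a partial state, then also $F(\Phi X)\le F(X)$.*

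*Proof.* Let $X$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Let $\Phi X$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $e'_i$. Then $\mu_i=\sum_jD_{ij}\lambda_j$, where
$$D_{ij}=\langle e'_i|\,\Phi(|e_j\rangle\langle e_j|)\,|e'_i\rangle .$$
The matrix $D$ is nonnegative, and its row and column sums are at most 1. This gives the first inequality. By Jensen's inequality it also gives $\sum_i\varphi(\mu_i)\le\sum_j\varphi(\lambda_j)$ for every nonnegative convex $\varphi$ with $\varphi(0)=0$. Take $\varphi(t)=t^2$, and then $\varphi(t)=t\log(1+dt)$ on $t\ge0$. ∎

We use the following consequence of Holevo's theorem.

**Lemma 3.2** (Nayak [10, Lemma 4.1]). *If a measurement distinguishes two equally likely density matrices $\sigma_0,\sigma_1$ with success probability at least $p\ge1/2$, then*
$$S\big(\tfrac12(\sigma_0+\sigma_1)\big)\ge\tfrac12\big(S(\sigma_0)+S(\sigma_1)\big)+1-H(p).$$

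Nayak's bound for random access codes takes the following form for partial states.

**Lemma 3.3.** *Let $X_y$, for $y\in\{0,1\}^n$, be partial states with average $\bar X$. Suppose that for each coordinate $i$ there is a Hermitian $O_i$ with $\|O_i\|_\infty\le1$ and $(-1)^{y_i}\langle O_i,X_y\rangle\ge\delta$ for all $y$. Then*
$$F(\bar X)\le \mathrm E_y\,F(X_y)-(1-H(p))n+2.$$

*Proof.* Complete each partial state $X$ to a density matrix $\hat X=X\oplus(1-\operatorname{Tr}X)$. The measurement with operators $\frac12(I\pm(O_i\oplus0))$ recovers $y_i$ from $\hat X_y$ with probability at least $p$. Average over the bits one at a time, applying Lemma 3.2 each time. This gives
$$S(\mathrm E_y\hat X_y)\ge \mathrm E_y\,S(\hat X_y)+(1-H(p))n.$$

If $X$ has eigenvalues $\lambda_j$ and $t=1-\operatorname{Tr}X$, then
$$F(X)+S(\hat X)-(\operatorname{Tr}X)\log d=\sum_{\lambda_j>0}\lambda_j\log\Big(1+\frac1{d\lambda_j}\Big)-t\log t.$$
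The right side lies between $0$ and $\log e+(\log e)/e<2$. The term $(\operatorname{Tr}X)\log d$ is linear in $X$, so the lemma follows. ∎

We also need two standard properties of contractions on a finite-dimensional inner product space.

**Fact 3.4.**

1. *If $T$ is a contraction and $\|TY\|=\|Y\|$, then $T^\dagger TY=Y$.*
2. *Let $P$ be the orthogonal projection onto the common fixed space of contractions $T_1,\dots,T_k$. Then $T_iP=T_i^\dagger P=PT_i=PT_i^\dagger=P$. Moreover, $P$ is a limit of convex combinations of products of the $T_i$.*

*Proof.* Part 1 holds because $I-T^\dagger T$ is positive semidefinite. It implies that a vector fixed by $T_i$ is fixed by $T_i^\dagger$. Hence $T_iP=T_i^\dagger P=P$, and taking adjoints gives the other two identities.

By the Cauchy–Schwarz inequality, a vector fixed by $T=\frac1k\sum_iT_i$ is fixed by every $T_i$. Von Neumann's mean ergodic theorem therefore gives $\frac1m\sum_{j=1}^mT^j\to P$. ∎

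### 3.2 Enhanced quantum finite automata

We follow [10]. An enhanced QFA has $d$ basis states, divided into accepting, rejecting and non-halting ones, and starts in a specified basis state. It reads a left end-marker, the input word, and a right end-marker.

On a symbol $\sigma$ it applies an operation $\mathcal U_\sigma$. This is a fixed finite composition of unitary transformations and orthogonal measurements $X\mapsto\sum_jP_jXP_j$. It then measures whether its state is accepting, rejecting or non-halting, and continues only in the last case. In an ordinary QFA, each $\mathcal U_\sigma$ is a unitary transformation.

Let $P_{\rm non}$ project onto the non-halting states, and put
$$\Phi_\sigma(X)=P_{\rm non}\,\mathcal U_\sigma(X)\,P_{\rm non}.$$
Both $\mathcal U_\sigma$ and its adjoint fix $I$, so $\Phi_\sigma$ is substochastic. For $v=\sigma_1\cdots\sigma_k$, write $\Phi_v=\Phi_{\sigma_k}\cdots\Phi_{\sigma_1}$. Let $\rho_w$ be the partial state that has not halted after the left end-marker and $w$. Then $\rho_{wv}=\Phi_v\rho_w$.

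Let $\beta(w)$ be the probability of accepting $w$ minus the probability of rejecting it. Recognition with probability $p$ gives $\beta\ge\delta$ on the language and $\beta\le-\delta$ outside it. For all words $w,v$,
$$\beta(wv)=h(w)+\langle A_v,\rho_w\rangle,\qquad \|A_v\|_\infty\le1. \tag{1}$$
Here $h(w)$ is the contribution of the runs that halt by the end of $w$. The matrix $A_v$ is the difference of the acceptance and rejection operators for reading $v$ and the right end-marker.

For a DFA, $qw$ denotes the state reached from $q$ on the word $w$. Given a DFA and a QFA for the same language, let $\mathcal R(q)$ be the closed convex hull of the $\rho_w$ for which $w$ leads from the initial state to $q$. Then
$$\Phi_v\,\mathcal R(q)\subseteq\mathcal R(qv). \tag{2}$$

## 4 The automata lower bound

In this section we prove parts 1 and 3 of Theorem 2.1. We first work over five letters, and pass to two letters in Section 4.4.

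### 4.1 The language and the plan

Define a DFA over $\{a,b,c,r,z\}$ with the following $6n+1$ states:

- $f_\ell$ and $u_\ell$ for $1\le\ell\le n$, the *fresh* and *used* states of level $\ell$;
- $[i,g]$ and $[i,g]'$ for $i\in\mathbb Z_n$ and $g\in\{0,1\}$;
- a rejecting sink.

Its transitions are listed below. All others go to the sink.

| Letter | Transitions |
|---|---|
| $r$ | $f_\ell\to f_\ell$; $\ u_\ell\to u_\ell$; $\ [i,g]\to[i+1,g]$; $\ [i,g]'\to[i+1,g]'$ |
| $a$ | $f_\ell,u_\ell\to u_\ell$; $\ [i,g]'\to[i,g]$ |
| $b$ | $f_\ell,u_\ell\to u_\ell$; $\ [i,g]'\to[i,g]$ for $i\ne0$; $\ [0,g]'\to[0,1-g]$ |
| $c$ | $u_\ell\to f_{\ell+1}$ for $\ell<n$ |
| $z$ | $f_\ell\to[0,0]'$; $\ [0,g]\to[0,g]'$ |

The initial state is $f_1$, and the only accepting state is $[0,0]$. Call the resulting language $J_n$.

Picture $n$ lamps on a circle. In the bracketed states, the DFA follows a single lamp, with position $i$ and value $g$. The letter $r$ turns the circle. Reading $a$ backwards and then $b$ forwards flips the lamp at position 0.

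We will show that a QFA must have an observable for each of the $n$ lamps. In a fresh state all the lamps are off, and turns and flips can produce any of the $2^n$ patterns. On the other hand, $a$, $b$ and $r$ are all loops at $u_\ell$. Averaging over long words in these letters therefore mixes all the patterns, at an entropy cost of about $(1-H(p))n$. The letter $c$ then leads to another fresh state, and the cost is paid again.

### 4.2 Observables for the lamps

Fix an enhanced QFA of size $d$ that recognizes $J_n$ with probability $p>1/2$. Define the substochastic map
$$\Psi=\Phi_b\Phi_a^\dagger .$$
The following is our key lemma. Its last two parts are exact identities, although the automaton makes errors.

**Lemma 4.1.** *There are Hermitian matrices $O_i$, for $i\in\mathbb Z_n$, with $\|O_i\|_\infty\le1$, such that:*

1. *$\langle O_i,X\rangle\ge\delta$ for every $i$, every $\ell$ and every $X\in\mathcal R(f_\ell)$;*
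2. *$\Phi_r^\dagger O_{i+1}=O_i$ for every $i$;*
3. *$\Psi^\dagger O_0=-O_0$, and $\Psi^\dagger O_i=O_i$ for $i\ne0$.*

*Proof.* From $[0,g]$, the empty word $\epsilon$ is accepted exactly when $g=0$, and $zb$ is accepted exactly when $g=1$. Put $G=\frac12(A_\epsilon-A_{zb})$. By (1), $\|G\|_\infty\le1$ and
$$(-1)^g\langle G,X\rangle\ge\delta\qquad\text{for }X\in\mathcal R([0,g]). \tag{3}$$

Consider the finite set of words
$$W=\{r^n\}\cup\{zr^i\sigma r^{n-i}:0\le i<n,\ \sigma\in\{a,b\}\}.$$
The word $zbr^n$ exchanges $[0,0]$ and $[0,1]$. Every other word of $W$ fixes both states. Set $\chi(zbr^n)=-1$, and $\chi(w)=1$ for the other words.

Let $P$ project onto the common fixed space of the contractions $\chi(w)\Phi_w$, for $w\in W$, and put $O=PG$. Facts 3.1 and 3.4 give $\|O\|_\infty\le1$ and
$$\chi(w)\Phi_w^\dagger O=O\qquad(w\in W). \tag{4}$$

Define $O_i=(\Phi_r^\dagger)^{n-i}O$ for $0\le i\le n$. By (4) for $w=r^n$, we have $O_0=O_n=O$. So the indices may be read modulo $n$, and part 2 holds. Fact 3.1 gives $\|O_i\|_\infty\le1$.

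For part 1, let $X\in\mathcal R(f_\ell)$ and put $X'=\Phi_{zar^n}\Phi_r^{n-i}X$. By (2), $X'\in\mathcal R([0,0])$. Since $P\Phi_{zar^n}=P$,
$$\langle O_i,X\rangle=\langle G,P\Phi_r^{n-i}X\rangle=\langle G,PX'\rangle.$$
Any product of the maps $\chi(w)\Phi_w$ sends $X'$ into $(-1)^g\mathcal R([0,g])$ for some $g$. By (3), the image has inner product at least $\delta$ with $G$. As $P$ is a limit of convex combinations of such products, $\langle G,PX'\rangle\ge\delta$.

For part 3, fix $0\le i<n$ and write $\Lambda=\Phi_r^i\Phi_z$. For $\sigma\in\{a,b\}$ put
$$\chi_\sigma=\chi(zr^i\sigma r^{n-i}),\qquad Y_\sigma=\chi_\sigma\Phi_\sigma^\dagger O_i.$$
Equation (4) says that $\Lambda^\dagger Y_\sigma=O$. All the maps involved are contractions, so
$$\|O\|\le\|Y_\sigma\|\le\|O_i\|\le\|O\|.$$
Equality therefore holds throughout, and we may use Fact 3.4(1) twice.

- With $T=\Lambda^\dagger$, it gives $Y_\sigma=\Lambda O$. Hence $Y_a=Y_b$. Since $\chi_a=1$, this means $\Phi_b^\dagger O_i=\chi_b\Phi_a^\dagger O_i$.
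- With $T=\Phi_a^\dagger$, it gives $\Phi_a\Phi_a^\dagger O_i=O_i$.

Thus $\Psi^\dagger O_i=\Phi_a\Phi_b^\dagger O_i=\chi_bO_i$. Finally, $\chi_b=-1$ exactly when $i=0$. ∎

### 4.3 The cost of each level

Let $E$ project onto the common fixed space of $\Phi_a,\Phi_b,\Phi_r$. By Fact 3.4, $E$ is substochastic and
$$E\Phi_a=E\Phi_r=E\Psi=E. \tag{5}$$

**Claim 4.2.** *If $X\in\mathcal R(f_\ell)$, then $EX\in\mathcal R(u_\ell)$ and*
$$F(EX)\le F(X)-(1-H(p))n+2.$$

*Proof.* The closed convex set $\mathcal R(u_\ell)$ is preserved by $\Phi_a,\Phi_b,\Phi_r$, and hence by $E$. It contains $\Phi_aX$, so it contains $E\Phi_aX=EX$.

Associate with any Hermitian $Y$ the vector $(\langle O_i,Y\rangle)_{i\in\mathbb Z_n}$. By Lemma 4.1, applying $\Phi_r$ to $Y$ shifts this vector forward by one position, and applying $\Psi$ negates coordinate 0. So the map
$$\Psi_j=\Phi_r^j\,\Psi\,\Phi_r^{n-j}\qquad(0\le j<n)$$
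negates coordinate $j$ and preserves the others.

For $y=(y_0,\dots,y_{n-1})\in\{0,1\}^n$, define the partial state
$$X_y=\Psi_{n-1}^{y_{n-1}}\cdots\Psi_0^{y_0}X.$$
Then $(-1)^{y_i}\langle O_i,X_y\rangle=\langle O_i,X\rangle\ge\delta$. Fact 3.1 gives $F(X_y)\le F(X)$. By Lemma 3.3, the average $\bar X$ of the $X_y$ satisfies
$$F(\bar X)\le F(X)-(1-H(p))n+2.$$
By (5), $EX_y=EX$ for every $y$. Therefore $F(EX)=F(E\bar X)\le F(\bar X)$. ∎

Now put $Z_1=\rho_\epsilon$ and $Z_{\ell+1}=\Phi_cEZ_\ell$ for $1\le\ell\le n$. By the claim and (2), $Z_\ell\in\mathcal R(f_\ell)$ for every $\ell\le n$. By the claim and Fact 3.1,
$$F(Z_{\ell+1})\le F(Z_\ell)-(1-H(p))n+2.$$
Since $F(Z_1)\le\log(1+d)$ and $F(Z_{n+1})\ge0$, summing over the levels gives
$$\log(1+d)\ge(1-H(p))n^2-2n. \tag{6}$$

### 4.4 Robustness, and the binary alphabet

The proof of (6) used only that the $\Phi_\sigma$ are substochastic and that (1) holds. It therefore also covers the bistochastic QFA of [6], whose operations are arbitrary unital channels. For the same reason, each letter may be replaced by a word.

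Number the five letters $\sigma_0,\dots,\sigma_4$. Decode a binary word by deleting its zeros and replacing each 1 by $\sigma_j$, where $j$ is the number of zeros before that 1, modulo 5. Let $K_n$ consist of the words that decode into $J_n$.

Adding a counter modulo 5 to the DFA for $J_n$ gives a DFA for $K_n$ with $30n+5$ states. Concatenations of the words $0^j10^{5-j}$ decode letter by letter. So, given an enhanced QFA for $K_n$, we may repeat the proof of (6) with $0^j10^{5-j}$ in place of $\sigma_j$. This proves parts 1 and 3 of Theorem 2.1.

## 5 A matching upper bound

We now prove Theorem 2.2 and part 2 of Theorem 2.1. Both follow from one construction.

A DFA state is a *sink* if every letter fixes it, and is *live* otherwise. List the strongly connected components of the live states as $C_0,\dots,C_{k-1}$, so that transitions between different components increase the index. A transition from a live state is *internal* if it stays in its component.

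**Definition 5.1.** A *system of basins* assigns to each live state $q$ a set $B_q$ of live states such that:

- **(B1)** $q\in B_q$, and all other members of $B_q$ lie in earlier components than $q$;
- **(B2)** if $q\to q\sigma$ is internal, then for every state $s$, we have $s\in B_q$ if and only if $s\sigma\in B_{q\sigma}$.

### 5.1 From high success probability to basins

The arguments here follow the method of forbidden configurations in [2, 9]. The next lemma is a variant of the results on idempotent limits in [6, Section 4].

**Lemma 5.2.** *Let $\Gamma$ be a nonempty set of words closed under concatenation, and let $\mathcal S$ be the closure of $\{\Phi_w:w\in\Gamma\}$. There is $\Pi\in\mathcal S$ such that every $T\in\mathcal S$ has a $T'\in\mathcal S$ with $T'T=TT'=\Pi$.*

*Proof.* The set $\mathcal S$ is a compact semigroup of contractions. Every contraction $R$ has powers $R^{k_j}$, with $k_j\to\infty$, that converge to an idempotent. Indeed, its Jordan blocks for eigenvalues of modulus 1 have size one, and we may choose the $k_j$ so that the powers of all these eigenvalues tend to 1. An idempotent contraction is an orthogonal projection.

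Choose an idempotent $\Pi\in\mathcal S$ of least rank, and let $V$ be its range. Given $T\in\mathcal S$, put $R=\Pi T\Pi$. The idempotent limit of $R^{k_j}$ has range inside $V$, so it equals $\Pi$. Thus $R$ preserves norms on $V$, which forces $T$ to map $V$ isometrically onto $V$.

By Fact 3.4(1), $T^\dagger$ also preserves $V$. Hence $T$ commutes with $\Pi$. Any limit point $T'$ of $R^{k_j-1}$ now has the required property. ∎

**Lemma 5.3.** *If an enhanced QFA recognizes $L$ with probability $p>2/3$, then the minimal DFA of $L$ has a system of basins.*

*Proof.* We first show that if $w$ leads to a live state and $w'$ leads to a different state, then
$$\|\rho_w-\rho_{w'}\|_1\ge(3\delta-1)/2>0. \tag{7}$$
By minimality, some word $v$ puts exactly one of $wv,w'v$ in $L$. Exchanging acceptance and rejection if necessary, assume that it is $wv$. A live state of a minimal DFA has both accepted and rejected continuations, so some $v'$ has $wv'\notin L$. Then
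$$\beta(wv)-\beta(w'v)\ge2\delta,\qquad \beta(wv')-\beta(w'v')\le1-\delta.$$
Subtracting and using (1) gives $\langle A_v-A_{v'},\rho_w-\rho_{w'}\rangle\ge3\delta-1$. This proves (7).

For a live state $q$, define
$$\Gamma_q=\{x:qx=q\},\qquad B_q=\{s: sx=q\text{ for some }x\in\Gamma_q\}.$$
Clearly $q\in B_q$. Every member of $B_q$ can reach $q$, and so is live. For the next two steps, fix $s\in B_q$, a word $x\in\Gamma_q$ with $sx=q$, and a word $w$ leading to $s$.

*Property (B1).* Suppose that $s\ne q$ and $qv=s$ for some $v$. Put $y=xv$. Then $x$ sends both $s$ and $q$ to $q$, and $y$ sends both to $s$. Apply Lemma 5.2 to the nonempty concatenations of $x$ and $y$. The identity $TT'=\Pi$ gives such concatenations $x_j,y_j$ with $\Phi_{x_jx}\to\Pi$ and $\Phi_{y_jy}\to\Pi$. The words $wx_jx$ and $wy_jy$ lead to $q$ and $s$, but their partial states have the same limit. This contradicts (7).

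*The set $B_q$ is closed under $\Gamma_q$.* Suppose that $y\in\Gamma_q$ and $sy\notin B_q$. Apply Lemma 5.2 to $\Gamma_q$. The identity $T'T=\Pi$ gives $x_j,y_j\in\Gamma_q$ with $\Phi_{xx_j}\to\Pi$ and $\Phi_{yy_j}\to\Pi$. The word $wxx_j$ leads to $q$, and $wyy_j$ does not. This again contradicts (7).

*Property (B2).* Let $q\to q\sigma$ be internal, choose $v$ with $q\sigma v=q$, and let $s$ be any state.

If $s\sigma x=q\sigma$ for some $x\in\Gamma_{q\sigma}$, then $\sigma xv\in\Gamma_q$ sends $s$ to $q$. So $s\in B_q$.

Conversely, let $s\in B_q$. Since $\sigma v\in\Gamma_q$, closure gives $s\sigma vx=q$ for some $x\in\Gamma_q$. Then $vx\sigma\in\Gamma_{q\sigma}$ sends $s\sigma$ to $q\sigma$. So $s\sigma\in B_{q\sigma}$. ∎

### 5.2 From basins to a small automaton

As in [5, 1], we imitate an irreversible transition by mixing into a much larger set of states. The difficulty is to keep errors from accumulating around the cycles of the DFA. We use the basins to make internal transitions exact.

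**Lemma 5.4.** *If an $N$-state DFA has a system of basins, then for every $\eta\in(0,1/2)$ its language is recognized with probability $1-\eta$ by an enhanced QFA with at most $3(4N^22^N/\eta)^N$ states.*

*Proof.* We may assume that the initial state is live. For a state $s$, let $U(s)=\{q:s\in B_q\}$. This set is empty if $s$ is a sink. Otherwise, by (B1), it consists of $s$ and some states of later components. Put
$$M=N2^N,\qquad \kappa=1+\lceil 2NM/\eta\rceil.$$

*The basis states.* We build a set $\Omega$ of points, each labelled by a set of live states. For each component $C_j$, form a *block* in two steps.

1. For every subset of $C_{j+1}\cup\dots\cup C_{k-1}$, take $N$ points with that label.
2. For each $q\in C_j$, choose a different point labelled $U(q)\setminus\{q\}$, and add $q$ to its label.

A block has at most $M$ points. Let $\Omega$ consist of $\kappa^j$ disjoint copies of the block for $C_j$, for each $j$. Then $|\Omega|\le\kappa^N$. The QFA has $\Omega$ as its non-halting states, together with an accepting and a rejecting copy of each point. Since $\kappa\le4N^22^N/\eta$, its size is as claimed.

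For $q\in C_j$, let $V_q$ consist of the $\kappa^j$ copies of the point chosen for $q$. These sets are disjoint, and all points of $V_q$ have label $U(q)$. Let $\Omega_q$ consist of all points whose label contains $q$. Then $V_q\subseteq\Omega_q$, and the other points of $\Omega_q$ lie in blocks of earlier components. Therefore
$$\frac{|\Omega_q\setminus V_q|}{|V_q|}\le\frac M{\kappa-1}\le\frac\eta{2N}. \tag{8}$$

*A permutation for each letter.* Fix $\sigma$, and let $D$ be the set of states whose $\sigma$-transition is internal.

The map $q\mapsto q\sigma$ is injective on $D$. Indeed, if $q,q'\in D$ and $q\sigma=q'\sigma$, then $q$ and $q'$ share a component. Property (B2) gives $q'\in B_q$, and (B1) gives $q'=q$.

For a label $\lambda$, define
$$\operatorname{out}(\lambda)=(\lambda\cap D)\sigma,\qquad \operatorname{in}(\lambda)=\lambda\cap(D\sigma).$$
We use the same notation for a point with that label. Property (B2) says that
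$$\operatorname{out}(U(s))=\operatorname{in}(U(s\sigma))\qquad\text{for all }s. \tag{9}$$

We claim that the values of out and the values of in form the same multiset on each block. Consider the block for $C_j$, and let $Z=C_{j+1}\cup\dots\cup C_{k-1}$. The letter $\sigma$ maps $Z\cap D$ bijectively onto $Z\cap(D\sigma)$. So after step 1, both multisets contain every subset of $Z\cap(D\sigma)$ exactly $N2^{|Z\setminus D|}$ times.

Step 2 makes one change to each multiset for every $q\in C_j\cap D$, and no other changes:

- the point chosen for $q$ changes its out-value from $\operatorname{out}(U(q))\setminus\{q\sigma\}$ to $\operatorname{out}(U(q))$;
- the point chosen for $q\sigma$ changes its in-value from $\operatorname{in}(U(q\sigma))\setminus\{q\sigma\}$ to $\operatorname{in}(U(q\sigma))$.

By (9) these changes agree, which proves the claim.

Consequently, any partial injection $\pi$ of $\Omega$ satisfying
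$$\operatorname{in}(\pi\omega)=\operatorname{out}(\omega) \tag{10}$$
extends to a permutation of $\Omega$ satisfying (10).

Start with an injection that sends $V_q$ into $V_{q\sigma}$ whenever $q\notin D$ and both $q$ and $q\sigma$ are live. There is room for this: a target of size $\kappa^j$ receives at most $N\kappa^{j-1}$ points. The injection satisfies (10) by (9). Extend it to a permutation $\pi_\sigma$. By (10),
$$\pi_\sigma(\Omega_q)=\Omega_{q\sigma}\qquad(q\in D). \tag{11}$$

*The operations.* On the letter $\sigma$, the QFA does the following.

1. For every live $q$ such that $q\sigma$ is a sink, it swaps the points of $V_q$ with their accepting or rejecting copies, according to that sink.
2. It permutes $\Omega$ by $\pi_\sigma$.
3. It randomizes uniformly within each set $V_q$. To do so, it measures in the standard basis, applies the Fourier transform on each $V_q$, and measures again.

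The QFA starts at a point of $V_{q_0}$, where $q_0$ is the initial DFA state, and performs step 3 on the left end-marker. On the right end-marker, it swaps the points of $V_q$ with their accepting copies for every accepting live $q$. It swaps all other points with their rejecting copies.

*The error.* The state of the QFA is always a probability distribution on basis states. Let $q$ be live.

If $q\to q\sigma$ is internal, the uniform distribution on $\Omega_q$ is carried exactly to the uniform distribution on $\Omega_{q\sigma}$. Step 1 does not affect it, because $q\in U(s)$ implies that $s\sigma\in B_{q\sigma}$ is live. Step 2 acts as in (11). Step 3 has no effect, because each $V_s$ is contained in $\Omega_{q\sigma}$ or disjoint from it.

If $q\to q\sigma$ is not internal, the uniform distribution on $V_q$ is carried exactly to that on $V_{q\sigma}$. When $q\sigma$ is a sink, it instead halts with the correct answer.

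Now follow the DFA on any input. On entering a component at $q$, replace the uniform distribution on $V_q$ by that on $\Omega_q$. Just before leaving the component from a state $q'$, or ending the input there, replace the uniform distribution on $\Omega_{q'}$ by that on $V_{q'}$. With these replacements, the answer is always correct.

There are at most $2N$ replacements. By (8), each changes the distribution by at most $\eta/(2N)$ in total variation distance. The operations of the QFA do not increase this distance, so its actual error is at most $\eta$. ∎

Lemmas 5.3 and 5.4 together prove Theorem 2.2.

### 5.3 Recognizing the hard languages

The live components of the DFA for $J_n$ are, in order,
$$\{f_1\},\{u_1\},\dots,\{f_n\},\{u_n\},$$
followed by the set of all bracketed states. Put
$$B_{u_\ell}=\{f_\ell,u_\ell\},\qquad B_{[i,0]}=\{[i,0],f_1,\dots,f_n\},$$
and $B_q=\{q\}$ for every other live state. Property (B1) is immediate. For (B2), we compute preimages letter by letter.

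- The letter $r$ permutes the states and fixes every $f_\ell$ and $u_\ell$. It maps each $B_q$ onto $B_{qr}$.
- Under $a$ or $b$, the preimage of $B_{u_\ell}$ is $B_{u_\ell}$. Neither letter leads to a fresh state, so the preimage of $B_{[i,g]}$ is the single primed state that is sent to $[i,g]$.
- Under $z$, the preimage of $\{[0,g]'\}$ is $B_{[0,g]}$.
- The letter $c$ has no internal transitions.

By Lemma 5.4, $J_n$ is recognized with probability $1-\eta$ by an enhanced QFA with $2^{O(n^2)}$ states.

To recognize $K_n$, add a register holding $j\in\mathbb Z_5$. The symbol 0 increments $j$. The symbol 1 applies the operation for $\sigma_j$, controlled on this register. Controlled unitaries and controlled orthogonal measurements are allowed in the model, and the size grows by a factor of 5. This completes the proof of Theorem 2.1.

## 6 Finite languages

In this section we prove Theorem 2.3. Exponential lower bounds for a related quadratic form, the inner product, are known for read-once quantum and permutation branching programs [12, 8]. We use the parallelogram identity behind the Rudin–Shapiro polynomials [11].

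A DFA for $R_n$ stores the position, the previous bit and the current parity, so it has $O(n)$ states. An automaton that stores the whole prefix read so far, and rejects once the input is too long, is reversible. It gives an error-free ordinary QFA with $O(2^n)$ states.

For the lower bound, consider an enhanced QFA of size $d$. Put
$$\tau(w)=(-1)^{\sum_iw_iw_{i+1}},\qquad G=\tfrac12(A_0-A_1).$$
By (1), $\|G\|\le\sqrt d$, and $\tau(w)\langle G,\rho_w\rangle\ge\delta$ for every $w\in\{0,1\}^n$.

Let $M_k^\sigma$ be the sum of $\tau(w)\rho_w$ over the words of length $k$ that end in $\sigma$. Set $M_0^0=\rho_\epsilon$ and $M_0^1=0$. Then
$$M_{k+1}^0=\Phi_0(M_k^0+M_k^1),\qquad M_{k+1}^1=\Phi_1(M_k^0-M_k^1).$$
By Fact 3.1 and the parallelogram identity, $\|M_k^0\|^2+\|M_k^1\|^2$ at most doubles at each step. It is therefore at most $2^k$. Hence
$$\delta\,2^n\le\langle G,M_n^0+M_n^1\rangle\le\sqrt d\cdot2^{(n+1)/2},$$
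which gives $d\ge\delta^2\,2^{n-1}$. ∎
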